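# Learning the Synthetic Size in Imbalanced Classification: What It Costs, and When the Majority Class Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Zhang (2026) showed that a well-chosen number of synthetic minority samples can cancel the bias of an imperfect generator. The balanced excess risk then decays at the rate $1/n_0$, where $n_0$ is the majority sample size. The right number depends on the minority distribution, from which only $n_1\ll n_0$ samples are seen. We ask whether it can be learned.

We determine exactly the pairs $(C,A)$ for which some rule has risk asymptotically at most $C$ times that of the best size, plus $A/n_1$. We do so both for pretrained generators and for generators fitted to the training sample. Without model assumptions, $A$ is positive for every $C$, so no rule can guarantee the rate $1/n_0$. Cross-validation misses that rate even with a perfect generator. Under a correctly specified logistic model, the optimal $A$ drops to zero at an explicit constant $C=\kappa$. A rule that evaluates the candidates on majority samples alone attains this constant, with a remainder of order $1/n_0$. Protecting this gain against misspecification costs a factor $\log(n_0/n_1)$, whose sharp constant we also find.

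## 1 Introduction

When one class is rare, practitioners often add synthetic minority samples until the two classes have equal counts. Ma and Zhang (2026) showed that this default can be far from optimal. If the generator's error is aligned with the difference between the two class gradients, another synthetic size removes the bias. The classifier then converges as fast as if the minority class were as large as the majority. To find this size, they proposed Validation-Tuned Synthetic Size (VTSS), which minimizes a balanced cross-validation loss.

**The gap between a good size and a learned size.** Their rate is proved for a size computed from population gradients, while VTSS is supported by experiments. Half of a balanced validation loss is an average over the scarce minority samples. Choosing the size might therefore use up everything that the right size gains.

**Three guiding questions.**

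> *Q1. Does validation deliver the gain from bias cancellation?*

Only down to order $1/n_1$. VTSS exceeds the oracle risk by an explicit multiple of $\chi^2_1/n_1$ (Theorem 2). With a perfect generator, it is worse than naive balancing by a factor of order $n_0/n_1$.

> *Q2. Can any rule do better?*

Theorem 1 gives the exact trade-off between the factor multiplying the oracle risk and the additive cost. Without model assumptions, a larger factor can lower the cost but cannot remove it. Under a correct model, the cost vanishes at a finite factor. The reason is that the exponential of the optimal score is a density ratio, so its mean over the majority class is one. The synthetic size is a single unknown, and this single equation determines it.

> *Q3. What if we do not know whether the model is correct?*

A rule that achieves $1/n_0$ under the model must pay order $\log(n_0/n_1)/n_1$ somewhere outside it. One goodness-of-fit test comes arbitrarily close to the optimal constant (Theorem 4).

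| Setting | Factor on the oracle risk | Additive cost |
|---|---|---|
| VTSS | $1$ | $\Lambda_{\rm all}(1)/n_1$ |
| Best rule, pretrained generator | $C$ | $\Lambda(C)/n_1$ |
| Best rule, generator fitted to the sample | $C$ | $\Lambda^+(C)/n_1$ |
| Correct model, majority-only rule | any $C>\kappa$ | $O(1/n_0)$ |
| Keeping that rate, when the model fails | $C$ | $2\Lambda^+_{\rm all}(C)\log(n_0/n_1)/n_1$ |

**Related work.** Xia and Klusowski (2026) and Ma, Lyu and Zhang (2026) bound the error of augmented classifiers at prescribed class proportions. Ma, Zhang and Zhang (2026) give a finite-sample guarantee for a cross-validated allocation of synthetic samples under a fairness objective. Huang and Wang (2026) learn synthetic sizes for inference from historical tasks. Lyu et al. (2025) also borrow strength from the majority class, by measuring the generator's bias there. We need no link between a generator's errors on the two classes.

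General oracle inequalities for validation (Mitchell and van de Geer, 2008; Feng and Simon, 2019) have remainders governed by the validation sample size, here $n_1$. Dæhlen, Hjort and Hobæk Haff (2026) derive limit laws for tuned estimators, and Theorem 2 is in that spirit. To our knowledge, neither the exact cost of selecting a synthetic size nor an oracle inequality free of $n_1$ was known.

Several ingredients are classical. The normalizing identity underlies density-ratio models (Qin, 1998; Sugiyama et al., 2008) and infinitely imbalanced logistic regression (Owen, 2007). Our upper bounds use the optimization problems of norm-constrained beamforming (Cox, Zeskind and Owen, 1987) and optimal recovery (Melkman and Micchelli, 1979); see also Armstrong and Kolesár (2021). Logarithmic penalties for doing well at a point go back to Bickel (1983) and Brown and Low (1996).

**Organization.** Section 2 sets up the problem. Section 3 gives the exact trade-off and analyzes VTSS. Section 4 presents the majority-only rule, Section 5 treats unknown specification, and Section 6 discusses limitations. Details of the examples and all proofs are in the Supplementary Materials.

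## 2 Notation and Problem Formulation

**Notation.** We write $d_W$ for the 1-Wasserstein distance and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. We write $X=o_*(1)$ if $\mathbb P(|X|>c)=o(1/n_1)$ for every $c>0$.

**Problem formulation.** Features lie in a compact convex set $\mathcal X$ and parameters in a compact convex set $\Theta\subset\mathbb R^p$. We observe independent i.i.d. samples of sizes $n_0$ from $P_0$ and $n_1$ from $P_1$. Given these, a generator produces an i.i.d. stream from a law $Q$ on $\mathcal X$. The generator is *frozen* if $Q$ is nonrandom. It is *trained* if $Q$ is allowed to be any function of the real data.

For a loss $\ell$, let
$$L_0(\theta)=\mathbb E_{P_0}\ell(\theta;x,0),\qquad L_1(\theta)=\mathbb E_{P_1}\ell(\theta;x,1),\qquad L_Q(\theta)=\mathbb E_Q\ell(\theta;x,1).$$
The balanced risk $R=(L_0+L_1)/2$ has minimizer $\theta^*$, and the excess risk is $\mathcal E(\theta)=R(\theta)-R(\theta^*)$. The empirical balanced risk on the real data is $\hat R$.

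The candidate sizes are all integers $m$ for which $\gamma_m=m/(n_0-n_1)$ lies in a fixed compact interval $\Gamma\subset(0,\infty)$. Let $\hat\theta_m$ minimize over $\Theta$ the total loss on the real data and the first $m$ synthetic points, labeled $1$. Put
$$\mathcal E_m=\mathcal E(\hat\theta_m),\qquad \mathcal E^\circ=\min_m\mathcal E_m .$$
We call $\mathcal E^\circ$ the *oracle risk*. A *rule* is any data-dependent, possibly randomized, choice $\hat m$.

We work near a fixed *reference problem* $(\bar P_0,\bar P_1,\bar Q)$, whose quantities carry bars.

**Assumption 1.**

- (A1) The loss is convex in $\theta$ and three times continuously differentiable in $(\theta,x)$.
- (A2) The minimizer $\bar\theta$ of $\bar R$ is interior, and $H=\nabla^2\bar R(\bar\theta)\succ0$. Also $\nabla\bar\phi(\bar\theta)\ne0$, where $\phi=L_0-L_1$.
- (A3) For some $\bar\gamma$ interior to $\Gamma$, the function $\bar L_0+\bar\gamma\bar L_Q$ has zero gradient at $\bar\theta$, and its Hessian $J$ there is positive definite.
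- (A4) The covariances $\Sigma_1$ and $\Sigma_Q$ of $\nabla\ell(\bar\theta;x,1)$ under $\bar P_1$ and $\bar Q$ are positive definite.

Condition (A2) is the local asymmetry regime of Ma and Zhang. Condition (A3) constrains only the limiting generator. The choice $\bar Q=\bar P_1$, $\bar\gamma=1$ covers consistent generators with errors in any direction, and other choices cover inconsistent but aligned generators. If the gradient vanishes for no $\gamma\in\Gamma$, then no candidate is consistent and costs of order $1/n_1$ are immaterial.

We measure parameters in the norm $|e|^2=\tfrac12e^\top He$. Changing the synthetic size moves the fit along the unit vector
$$v=J^{-1}\nabla\bar\phi(\bar\theta)\big/\,|J^{-1}\nabla\bar\phi(\bar\theta)|.$$
We write $w=w_\parallel+w_\perp$ for the orthogonal decomposition of $w$ along $v$ in this norm.

The distance to the reference problem is
$$\epsilon=d_W(P_0,\bar P_0)+d_W(P_1,\bar P_1)+d_W(Q,\bar Q)+n_1/n_0 .$$
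In asymptotic statements, $n_1\to\infty$ and $n_0/n_1\to\infty$. A sequence of problems is *admissible* if $\epsilon=o_*(1)$. The bootstrap and SMOTE are admissible trained generators (Section S1).

A rule **attains** $(C,A)$, where $C\ge1$ and $A\ge0$, over a class of problems if
$$\mathbb E\,\mathcal E_{\hat m}\le(C+o(1))\,\mathbb E\,\mathcal E^\circ+\frac{A+o(1)}{n_1}\tag{1}$$
along every admissible sequence in the class.

**Two models.** The model $\mathcal M_{\rm all}$ contains all pairs $(P_0,P_1)$. With $z=(1,x^\top)^\top$, the correctly specified model $\mathcal M_{\rm cor}$ contains the pairs with $dP_1/dP_0=e^{\theta^\top z}$ for some $\theta\in\Theta$. Whenever $\mathcal M_{\rm cor}$ appears, we assume the following.

**Assumption 2.** The reference pair lies in $\mathcal M_{\rm cor}$. The loss depends on the score $f=\theta^\top z$, with $\partial_f\ell(f,0)=e^f\omega(f)$ and $\partial_f\ell(f,1)=-\omega(f)$ for some $\omega>0$.

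The logistic loss has $\omega(f)=1/(1+e^f)$, and the exponential loss has $\omega(f)=e^{-f/2}$. For every such loss, $\theta^*$ equals the model parameter on $\mathcal M_{\rm cor}$. Let $\iota=(1,0,\dots,0)^\top$, $\nu=\mathbb E_{\bar P_1}z$ and $M=\mathbb E_{\bar P_1}zz^\top$. The efficient covariances for estimating $\theta^*$ in the two models are
$$S_{\rm all}=\tfrac14H^{-1}\Sigma_1H^{-1},\qquad S_{\rm cor}=M^{-1}-\iota\iota^\top .$$
The first is nonsingular. Since $M\iota=\nu$, the kernel of the second is spanned by $\nu$.

## 3 The Cost of Learning the Synthetic Size

### 3.1 The Exact Trade-off

Let $S$ be the covariance of either model, and let $\mathcal W=\{Su:u^\top Su\le1\}$. Define
$$\Lambda(C)=\max_{w\in\mathcal W}\big(|w_\parallel|-\sqrt{C-1}\,|w_\perp|\big)_+^2,\qquad \Lambda^+(C)=\max_{w\in\mathcal W}\big(|w_\parallel|^2-(C-1)|w_\perp|^2\big).$$
Then $\Lambda\le\Lambda^+$, with equality at $C=1$. A subscript indicates the model when needed.

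**Theorem 1 (Exact cost of selection).** *Under Assumption 1, the following hold in either model, for every $C\ge1$.*

*(a) With frozen generators, some rule attains $(C,A)$ if and only if $A\ge\Lambda(C)$.*

*(b) With trained generators, some rule attains $(C,A)$ if and only if $A\ge\Lambda^+(C)$.*

*The lower bounds hold even for rules that know $P_0$, $Q$ and the reference problem.*

Near $\theta^*$, the candidates lie on a line with direction $v$, and the oracle takes the point closest to $\theta^*$. A rule can instead project a pilot estimate $\check\theta$ onto that line. An oblique projection can avoid the directions in which $\check\theta$ is noisy, but it magnifies the gap between the line and $\theta^*$. Theorem 1 says that no rule improves on this exchange. The optimal rules have the form
$$\hat m\in\arg\min_m\,(\hat\theta_m-\check\theta)^\top\hat W(\hat\theta_m-\check\theta).\tag{2}$$
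For each $\lambda>0$, the plug-in choice $\hat W=(\hat S+\lambda\hat H^{-1})^{-1}$ attains a point on the curve $A=\Lambda(C)$ without knowledge of the reference problem.

**Corollary 1 (Phase transition).** *The following hold for frozen and for trained generators.*

*(a) In $\mathcal M_{\rm all}$, every attainable pair has $A\ge1/(v^\top S_{\rm all}^{-1}v)>0$, however large $C$ is.*

*(b) In $\mathcal M_{\rm cor}$, the pair $(C,0)$ is attainable if and only if $\nu^\top v\ne0$ and*
$$C\ \ge\ \kappa:=\frac{2\,\nu^\top H^{-1}\nu}{(\nu^\top v)^2}.$$

### 3.2 What Validation Achieves

We analyze VTSS with a fixed number $K$ of equal stratified folds. For candidate $m$, each training set receives $\lfloor(1-1/K)m\rfloor$ synthetic points, so its multiplier matches that of the final fit. (Read literally, Algorithm 1 of Ma and Zhang keeps the full-sample count inside each fold, which inflates the multiplier by about $K/(K-1)$.)

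**Theorem 2 (Exact regret of VTSS).** *Under Assumption 1, along every admissible sequence with frozen generators,*
$$\mathbb E\,\big|\mathcal E_{\rm VTSS}-\mathcal E^\circ-Y^2/n_1\big|=o\big(\mathbb E\,\mathcal E^\circ+1/n_1\big),$$
*where $Y\to\mathcal N(0,\Lambda_{\rm all}(1))$ in distribution and $\mathbb EY^2\to\Lambda_{\rm all}(1)=v^\top\Sigma_1v/16>0$.*

VTSS is thus optimal among assumption-free rules with $C=1$. It also pays the full cost on every problem. Under the alignment condition of Ma and Zhang's Theorem 4, the oracle risk is $O(1/n_0)$, while VTSS has risk $(\Lambda_{\rm all}(1)+o(1))/n_1$. Simulations that hold $n_0/n_1$ fixed cannot separate these two rates.

## 4 Majority-Normalized Synthetic Size (MNSS)

**Algorithm 1 (MNSS).** Fit the candidates $\hat\theta_m$. Return the size that minimizes $|\hat D(\hat\theta_m)|$, where
$$\hat D(\theta)=\log\Big(\frac1{n_0}\sum_{i=1}^{n_0}e^{\theta^\top z_i^{(0)}}\Big)$$
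is computed on the majority training samples.

The criterion needs no data splitting and no minority sample. Its population version is $D(\theta)=\log\mathbb E_{P_0}e^{\theta^\top z}$. We require the limiting path to cross the surface $\bar D=0$ exactly once, and transversally. Proposition 1 verifies this for consistent generators.

**Assumption 3.** We have $\nu^\top v\ne0$. For $\gamma\in\Gamma\setminus\{\bar\gamma\}$, no minimizer of $\bar L_0+\gamma\bar L_Q$ over $\Theta$ is a zero of $\bar D$.

**Theorem 3 (An oracle inequality at the majority rate).** *Under Assumptions 1–3, there are constants $\epsilon_0,B>0$ with the following property. For all $n_0>n_1\ge0$, all $(P_0,P_1)$ and every trained generator, on the event $\epsilon\le\epsilon_0$,*
$$\sqrt{\mathcal E_{\rm MNSS}}\le(\sqrt\kappa+B\epsilon)\sqrt{\mathcal E^\circ}+B\,|D(\theta^*)|+B\Delta,$$
*where $\Delta$ is a random variable with $\mathbb E\Delta^2\le B/n_0$.*

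This finite-sample bound allows $n_1=0$. Misspecification enters it through the scalar $D(\theta^*)$, which vanishes on $\mathcal M_{\rm cor}$. Along admissible sequences in $\mathcal M_{\rm cor}$ with frozen generators, we therefore have
$$(\mathbb E\,\mathcal E_{\hat m})^{1/2}\le(\sqrt\kappa+o(1))(\mathbb E\,\mathcal E^\circ)^{1/2}+O(n_0^{-1/2}).\tag{3}$$
So MNSS achieves the bias-cancellation rate whenever the oracle does. By Corollary 1(b), no rule satisfies (3) with a constant smaller than $\kappa$, even if it uses the minority sample.

**Proposition 1 (Consistent generators).** *Suppose Assumptions 1 and 2 hold with $\bar Q=\bar P_1$, and $\Theta$ contains $\bar\theta+(\log\gamma)\iota$ for all $\gamma\in\Gamma$. Then Assumption 3 holds. With $\omega=\omega(\bar\theta^\top z)$ and expectations under $\bar P_1$,*
$$\kappa=\mathbb E[\omega]\;\nu^\top\big(\mathbb E[\omega zz^\top]\big)^{-1}\nu\le\mathbb E[\omega]\,\mathbb E[1/\omega].$$
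*For the logistic loss, $\kappa\le1+\tfrac12\chi^2(\bar P_1\|\bar P_0)$ in every dimension.*

**Example 1 (A generator that overproduces borderline cases).** Use the logistic loss with $x\in\{-1,0,1\}$, $P_0=(4,2,1)/7$ and $P_1=(1,2,4)/7$. Let $Q=(1-\alpha)P_1+\alpha\delta_0$, where $\alpha$ is unknown and $n_0^{-1/2}\ll\alpha\ll1$.

Naive balancing has risk of order $\alpha^2$, and VTSS has risk asymptotic to $9/(280\,n_1)$. The oracle and MNSS both have risk $O(1/n_0)$. At this reference problem, $\kappa=509/392\approx1.30$ and
$$\Lambda_{\rm cor}(C)=\frac9{280}\Big(1-\sqrt{\tfrac{C-1}{\kappa-1}}\Big)_+^2,\qquad\Lambda^+_{\rm cor}(C)=\frac9{280}\Big(1-\tfrac{C-1}{\kappa-1}\Big)_+ .$$
Even without the model, accepting the factor $C=397/325\approx1.22$ divides the cost of VTSS by $65/9\approx7.2$ for frozen generators.

## 5 Unknown Specification: The Cost of Hedging

One would like the rate of MNSS when the model is right and the guarantee of VTSS when it is wrong. Put $\mathcal L=\log(n_0/n_1)$.

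**Algorithm 2 (Guarded MNSS).** Fix $\beta>2$. Let $\hat\theta$ be the MNSS fit, and let $\hat\Sigma$ be the sample covariance of $\nabla\ell(\hat\theta;x,1)$ over the real minority data. Keep the MNSS size if $\hat\Sigma$ is invertible and
$$4n_1\,\nabla\hat R(\hat\theta)^\top\hat\Sigma^{-1}\nabla\hat R(\hat\theta)\le\beta\mathcal L .$$
Otherwise use VTSS.

**Theorem 4 (Sharp cost of adaptation).** *Suppose Assumptions 1–3 hold, $\mathcal L=o(n_1)$, and generators are frozen. Consider the requirement that*
$$\mathbb E\,\mathcal E_{\hat m}\le(C+o(1))\,\mathbb E\,\mathcal E^\circ+(A+o(1))\,\mathcal L/n_1\tag{4}$$
*along every admissible sequence in $\mathcal M_{\rm all}$.*

*(a) If a rule satisfies (4) and has risk $O(1/n_0)$ at the reference problem, then $A\ge2\Lambda^+_{\rm all}(C)$.*

*(b) Guarded MNSS satisfies (3) on $\mathcal M_{\rm cor}$. It also satisfies (4) with $A=\beta\Lambda^+_{\rm all}(C)$, simultaneously for all $C\ge1$.*

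Since $\beta$ can be arbitrarily close to $2$, the constant in (a) is sharp.

## 6 Discussion

Bias cancellation is a property of the generator. Whether it can be fully exploited depends on what is known about the classes. Without assumptions, the minority sample limits how well the synthetic size can be chosen. With a correct score model, the majority sample suffices.

An oracle risk uniformly of order $1/n_0$ requires a generator with outside information, such as a pretrained model or a simulator. Theorems 1(b) and 3 also cover generators fitted only to the training sample, but the oracle is then itself limited by $n_1$.

Our results assume a fixed dimension, a smooth convex loss and local asymmetry, and their constants depend on the reference problem. We have not tested the procedures numerically. For well-separated classes, $e^{\theta^\top z}$ has large variance under $P_0$, and the advantage of MNSS may appear only at large imbalance ratios. Local symmetry, growing dimension and nonsmooth criteria remain open.

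# Supplementary Materials

## S1 Details of Examples

**Bootstrap and SMOTE.** Let $\hat P_1$ be the empirical minority law. On a compact set, $\mathbb E\,d_W(\hat P_1,P_1)\to0$ uniformly in $P_1$. The bounded differences inequality then gives $d_W(\hat P_1,P_1)=o_*(1)$.

For SMOTE with a fixed number $k$ of neighbors, partition $\mathcal X$ into $j$ sets of diameter at most $r$. At most $kj$ sample points have their $k$th neighbor farther than $r$ away. Hence $d_W(Q,\hat P_1)\le r+kj\operatorname{diam}(\mathcal X)/n_1$, and $r$ is arbitrary.

**Example 1.** Here $\theta^*=(0,\log4)$, $\nu=(1,3/7)$, and $\omega$ takes the values $(4/5,1/2,1/5)$. Thus $|e|^2=(13e_1^2+8e_2^2)/140$ and $v\propto\iota$. Direct calculation gives
$$S_{\rm cor}=\frac1{26}\begin{pmatrix}9&-21\\-21&49\end{pmatrix},\qquad S_{\rm all}=\begin{pmatrix}9/26&-21/26\\-21/26&35/16\end{pmatrix}.$$
The gradients $\nabla L_0(\theta^*)=\frac{13}{35}\iota$ and $\nabla L_Q(\theta^*)=-(\frac{13}{35}+\frac9{70}\alpha)\iota$ are parallel. Lemma S1 below then gives $h=0$, and with it the risks of the oracle and of naive balancing.

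In $\mathcal M_{\rm cor}$, the set $\mathcal W$ is the segment with endpoints $\pm(3,-7)/\sqrt{26}$. At these endpoints, $|w_\parallel|^2=9/280$ and $|w_\perp|^2=7/65$, which gives both formulas. In $\mathcal M_{\rm all}$, the bound of Corollary 1(a) is $81/18200$. By (S5), the rule with $W=S_{\rm all}^{-1}$ attains it at $C=1+\frac{13}8(\frac{24}{65})^2=397/325$.

## S2 Proofs

### S2.1 Preliminaries

Write $n=n_1$, $N=n_0$ and $\rho=n/N$. Change coordinates linearly so that $H=2I$. Then $|\cdot|$ is the Euclidean norm, and we put $\Pi=I-vv^\top$. The constants $c,B>0$, and those hidden in $\lesssim$, do not depend on the sample sizes or on $(P_0,P_1,Q)$. We use two standard facts.

**(F1)** Suppose $g_\theta(x)$ is bounded and Lipschitz in $\theta\in\Theta$, uniformly in $x$. For i.i.d. $x_i$ from any law and any $q\ge2$,
$$\Big\|\max_{j\le k}\sup_\theta\Big|\sum_{i\le j}\big(g_\theta(x_i)-\mathbb Eg_\theta\big)\Big|\Big\|_q\le B_q\sqrt k .$$
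This is Theorem 2.14.1 of van der Vaart and Wellner (1996) combined with Doob's inequality.

**(F2)** Suppose $F$ is convex on $\Theta$, with Hessian bounded below on a fixed ball around $\theta_1$. Since $\Theta$ is bounded, integrating the Hessian along a segment gives
$$(\nabla F(\theta)-\nabla F(\theta_1))^\top(\theta-\theta_1)\gtrsim|\theta-\theta_1|^2\quad\text{on }\Theta .$$
If $\theta_2$ minimizes a differentiable function $G$ over $\Theta$, then $\nabla G(\theta_2)^\top(\theta_2-\theta_1)\le0$. Hence
$$|\theta_2-\theta_1|\lesssim|\nabla F(\theta_1)|+\sup_\Theta|\nabla G-\nabla F| .$$

Let $F_\gamma=L_0+\rho L_1+(1-\rho)\gamma L_Q$. Let $\hat F_m$ be the total training loss at size $m$, divided by $N$. Define
$$\Delta=N^{-1/2}+\max_m\sup_\Theta|\nabla\hat F_m-\nabla F_{\gamma_m}|,\qquad\zeta=\sup_\Theta\big(|\nabla\hat R-\nabla R|+|\nabla^2\hat R-\nabla^2R|\big).$$
Under Assumption 2, add $\sup_\Theta|\hat D-D|$ to $\Delta$. Both variables are bounded. Applying (F1), conditionally on the real data for the synthetic stream, gives $\|\Delta\|_q\lesssim N^{-1/2}$ and $\|\zeta\|_q\lesssim n^{-1/2}$ for each $q$. In particular, both are $o_*(1)$.

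By (A1), the first two derivatives of $L_0,L_1,L_Q$ are uniformly within $O(\epsilon)$ of their reference values. So (F2) gives $|\theta^*-\bar\theta|\lesssim\epsilon$. Fix a small $\epsilon_0$. When $\epsilon\le\epsilon_0$, we have $\nabla R(\theta^*)=0$. With $e=\theta-\theta^*$ and $\xi_0=-\frac12\nabla\hat R(\theta^*)$, Taylor's theorem and (F2) give
$$\mathcal E(\theta)\asymp|e|^2,\qquad|\nabla R(\theta)|\gtrsim|e|,\qquad\big|\sqrt{\mathcal E(\theta)}-|e|\big|\lesssim(\epsilon+|e|)|e|,\tag{S1}$$
$$|\nabla\hat R(\theta)-2(e-\xi_0)|\lesssim(\epsilon+\zeta+|e|)|e|.\tag{S2}$$

**Lemma S1 (The path is nearly a line).** *Let $e_m=\hat\theta_m-\theta^*$ and $a(\gamma)=-J^{-1}\nabla F_\gamma(\theta^*)$. When $\epsilon\le\epsilon_0$, there are a vector $h\perp v$ and numbers $t_m$, determined by $(P_0,P_1,Q,N,n)$, such that the following hold with $a_m=h+t_mv$.*

*(a) Every $t\in[-c,c]$ is within $O(1/N)$ of some $t_m$. Also $|h|\lesssim\inf_\gamma|a(\gamma)|\lesssim\epsilon$ and $h=\Pi a(\bar\gamma)+O(\epsilon|a(\bar\gamma)|)$.*

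*(b) For all $m$, we have $|e_m|\lesssim|a_m|+\Delta$, $\ |a_m|\lesssim|e_m|+\Delta$, and*
$$|e_m-a_m|+\big|\sqrt{\mathcal E_m}-|a_m|\big|\lesssim(\epsilon+|a_m|)|a_m|+\Delta .$$

*(c) $\big|\sqrt{\mathcal E^\circ}-|h|\big|\lesssim\epsilon|h|+\Delta$.*

*Proof.* Since $\nabla L_1(\theta^*)=-\nabla L_0(\theta^*)$,
$$a(\gamma)=-(1-\rho)J^{-1}\big(\nabla L_0(\theta^*)+\gamma\nabla L_Q(\theta^*)\big).$$
This is affine in $\gamma$. By (A3), $|a(\bar\gamma)|\lesssim\epsilon$, and the slope is $J^{-1}\nabla\bar\phi(\bar\theta)/(2\bar\gamma)+O(\epsilon)$.

Let $t(\gamma)=v^\top a(\gamma)$, and let $\gamma^\dagger$ be its zero. Set $h=a(\gamma^\dagger)$ and $t_m=t(\gamma_m)$. Then
$$a(\gamma)=h+t(\gamma)v+O(\epsilon|t(\gamma)|),\qquad|\gamma-\bar\gamma|\lesssim\epsilon+|t(\gamma)|.$$
Part (a) follows, because $\bar\gamma$ is interior to $\Gamma$.

For (b), convexity gives $\nabla^2(\bar L_0+\gamma\bar L_Q)(\bar\theta)\succeq\min(1,\gamma/\bar\gamma)J$. So (F2) applies to $F_{\gamma_m}$ and yields the first inequality. If $|e_m|$ exceeds a small constant, the other two hold by boundedness, since then $|a_m|+\Delta\gtrsim1$.

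Otherwise $\hat\theta_m$ is interior, so $|\nabla F_{\gamma_m}(\hat\theta_m)|\le\Delta$. This gives the second inequality. On the segment from $\theta^*$ to $\hat\theta_m$, the Hessian of $F_{\gamma_m}$ is $J+O(\epsilon+|t_m|+|e_m|)$. Therefore
$$|e_m-a(\gamma_m)|\lesssim(\epsilon+|t_m|+|e_m|)|e_m|+\Delta,$$
and (S1) gives the third inequality.

For (c), choose $m_0$ with $|t_{m_0}|\lesssim1/N$. Part (b) at $m_0$ gives the upper bound. The oracle index therefore satisfies $|h|\le|a_m|\lesssim|h|+\Delta$, and part (b) at that index gives the lower bound. ∎

Set $h=0$ when $\epsilon>\epsilon_0$. Along an admissible sequence, put $s^2=\mathbb E|h|^2+1/n$. All risks are bounded, so events of probability $o(1/n)$ contribute $o(s^2)$ to their expectations. Likewise, if $X=o_*(1)$ and $U$ are bounded and $\|U\|_2=O(s)$, then $\mathbb E[|X|U^2]=o(s^2)$. Lemma S1(c) thus gives
$$\mathbb E\big|\mathcal E^\circ-|h|^2\big|=o(s^2).\tag{S3}$$

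**Lemma S2 (Pilots and submodels).** *The following hold in either model.*

*(a) There is an estimator $\check\theta\in\Theta$ whose error $\xi=\check\theta-\theta^*$ satisfies, along admissible sequences, $\|\xi\|_q\lesssim n^{-1/2}$ for each $q$, $\ \sqrt n\,\mathbb E\xi\to0$, and $n\,\mathbb E\xi\xi^\top\to S$.*

*(b) Let $w=Su$ with $u^\top Su=1$. There is a bounded function $g$, with mean $0$ and variance $1$ under $\bar P_1$, with the following property. For small $r$, the tilt $dP_1^r\propto e^{rg}d\bar P_1$ gives a pair $(\bar P_0,P_1^r)$ in the model, with $\theta^*=\bar\theta+rw+o(r)$.*

*Proof.* For $\mathcal M_{\rm all}$, let $\check\theta$ minimize $\hat R$. By (F2) and (S2), $|\xi|\lesssim\zeta$ and $|\xi-\xi_0|\lesssim(\epsilon+\zeta)\zeta$. Only the nonrandom terms of $\epsilon$ involving $P_0$ and $P_1$ are needed here. Since $\mathbb E\xi_0=0$ and $n\,\mathbb E\xi_0\xi_0^\top\to S_{\rm all}$, part (a) follows.

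For (b), take
$$g(x)=-\tfrac12u^\top H^{-1}\big(\nabla\ell(\bar\theta;x,1)-\nabla\bar L_1(\bar\theta)\big).$$
Its variance is $u^\top Su=1$. The derivative of $\nabla R(\bar\theta)$ in $r$ at zero is $-HSu$, so the implicit function theorem gives the expansion of $\theta^*$.

For $\mathcal M_{\rm cor}$, apply the same argument to the auxiliary loss $\ell(f,0)=e^f$, $\ell(f,1)=-f$. It has the same $\theta^*$ on the model. Its reference Hessian is $M/2$, and its minority gradient covariance is $M-\nu\nu^\top$. The limiting covariance is therefore $M^{-1}(M-\nu\nu^\top)M^{-1}=S_{\rm cor}$. The function $g$ is now affine in $x$, so the tilts stay in $\mathcal M_{\rm cor}$. ∎

**Lemma S3 (Selection is a projection).** *Fix $W\succ0$ and put $b=Wv/(v^\top Wv)$. Along an admissible sequence, let $\xi$ be a random vector. Let $\chi\ge|\xi|+\Delta$ be bounded, with $\|\chi\|_q\lesssim n^{-1/2}$ for each $q$, and let $\eta=o_*(1)$ be bounded. Suppose that, on an event of probability $1-o(1/n)$ where $\epsilon\le\epsilon_0$, the index $\hat m$ minimizes a criterion $T$ satisfying*

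*(i) $T(m)\ge c|a_m|^2-B\chi^2$,*

*(ii) $\big|T(m)-a_m^\top Wa_m+2\xi^\top Wa_m\big|\lesssim(\eta+|a_m|)(|a_m|+\chi)^2+\Delta(|a_m|+\chi)$.*

*Then $\mathcal E_{\hat m}\lesssim(|h|+\chi)^2$ on that event, and*
$$\mathbb E\Big|\mathcal E_{\hat m}-|h|^2-\big(b^\top(\xi-h)\big)^2\Big|=o(s^2).\tag{S4}$$

*Proof.* Put $U=|h|+\chi$, so that $U=o_*(1)$ and $\|U\|_2=O(s)$. By (ii), $T(m_0)\lesssim U^2$. Then (i) gives $|a_{\hat m}|\lesssim U$, which proves the first claim.

As a function of $t_m$, the quadratic $a_m^\top Wa_m-2\xi^\top Wa_m$ equals $(v^\top Wv)(t_m-t^*)^2$ plus a constant, where $t^*=b^\top(\xi-h)$. We have $|t^*|\lesssim U$. So outside an event of probability $o(1/n)$, some $t_m$ is within $O(1/N)$ of $t^*$. Comparing $\hat m$ with that index gives
$$(t_{\hat m}-t^*)^2\lesssim(\eta+U)U^2+\Delta U .$$
The right side has expectation $o(s^2)$. Lemma S1(b) now gives $\big\|\sqrt{\mathcal E_{\hat m}}-|h+t^*v|\big\|_2=o(s)$, and Cauchy–Schwarz gives (S4). ∎

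### S2.2 Proof of Theorem 1

**The rule (2).** Use the pilot of Lemma S2, and suppose $\hat W-W=o_*(1)$. The rule minimizes $T(m)=e_m^\top\hat We_m-2\xi^\top\hat We_m$. By Lemma S1(b), Lemma S3 applies with $\chi=|\xi|+\Delta$ and $\eta=\epsilon+\min(1,|\hat W-W|)$.

Every $b$ with $b^\top v=1$ arises in this way, from $W=bb^\top+\Pi$. Write $b=v+y$ with $y\perp v$, and put $\sigma^2=b^\top Sb$.

**Upper bound for frozen generators.** Here $h$ is nonrandom. By (S4) and Lemma S2(a),
$$\mathbb E\,\mathcal E_{\hat m}=|h|^2+(y^\top h)^2+\sigma^2/n+o(s^2)\le|b|^2|h|^2+\sigma^2/n+o(s^2).\tag{S5}$$
Choose $y$ to minimize $\sigma^2$ subject to $|y|^2\le C-1$. If $\sigma>0$, put $w=Sb/\sigma\in\mathcal W$. First-order optimality says that $b$ also minimizes the linear function $b'\mapsto b'^\top w$ over the feasible set. Hence
$$\sigma=b^\top w=v^\top w-\sqrt{C-1}\,|\Pi w|\le\sqrt{\Lambda(C)}.$$
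By (S3), the rule attains $(C,\Lambda(C))$.

For $W=(S+\lambda H^{-1})^{-1}$, the vector $b$ minimizes $b^\top Sb+\lambda|b|^2/2$ subject to $b^\top v=1$. It is therefore the optimal choice for $C=|b|^2$. Plug-in estimates at $\check\theta$ have error $o_*(1)$ by (F1). This proves the claim made after (2).

**Upper bound for trained generators.** Now $h$ and $\xi$ may be dependent. Minkowski's inequality in (S4) gives
$$\mathbb E\,\mathcal E_{\hat m}\le\mathbb E|h|^2+\big(\sigma/\sqrt n+|y|\,\|h\|_2\big)^2+o(s^2).$$
Write $\Lambda^+=\Lambda^+(C)$. If $C=1$ or $\Lambda^+=0$, the previous choice of $b$ has $y=0$ or $\sigma=0$, and we are done. Otherwise choose $y\perp v$ to minimize
$$\Phi=\frac{\sigma^2}{\Lambda^+}+\frac{|y|^2}{C-1}.$$
With $w=Sb$, stationarity gives $\Pi w/\Lambda^+=-y/(C-1)$, and consequently $\Phi=v^\top w/\Lambda^+$. The definition of $\Lambda^+$ and homogeneity give
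$$(\Lambda^+\Phi)^2=(v^\top w)^2\le(C-1)|\Pi w|^2+\Lambda^+\sigma^2=(\Lambda^+)^2\,\Phi .$$
Thus $\Phi\le1$. By Cauchy–Schwarz,
$$\big(\sigma/\sqrt n+|y|\,\|h\|_2\big)^2\le\Lambda^+/n+(C-1)\mathbb E|h|^2,$$
so the rule attains $(C,\Lambda^+)$.

**Lower bounds.** By homogeneity, it suffices to consider $w=Su$ with $u^\top Su=1$. Take $P_0=\bar P_0$ and $P_1=P_1^r$ from Lemma S2, with $r=\tau/\sqrt n$ and $|\tau|\le\tau_0$. Define the generator by
$$dQ\propto\exp\big\{-\hat r\,\bar\gamma^{-1}w^\top J\Sigma_Q^{-1}\nabla\ell(\bar\theta;x,1)\big\}\,d\bar Q .$$
In the frozen case, $\hat r=0$. In the trained case, $\hat r$ is the mean of $g$ over the minority sample, so that $n\,\mathbb E(\hat r-r)^2\to1$. Both constructions are admissible for every sequence of values of $\tau$ in $[-\tau_0,\tau_0]$. All limits below are therefore uniform in $\tau$.

The tilt changes $\bar\gamma\nabla L_Q(\bar\theta)$ by $-\hat rJw+O(\hat r^2)$. Expanding $a(\bar\gamma)$ and using Lemma S1(a), we obtain
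$$h=(\hat r-r)\Pi w+o(|r|+|\hat r|).\tag{S6}$$
So $n|h|^2$ is bounded in $L^2$. Its mean converges to $k(\tau)|\Pi w|^2$, where $k(\tau)=\tau^2$ in the frozen case and $k(\tau)=1$ in the trained case.

Suppose a rule attains $(C,A)$. By (S3),
$$n\,\mathbb E_\tau\mathcal E_{\hat m}\le C\,k(\tau)|\Pi w|^2+A+o(1).$$
In particular, $e_{\hat m}=O_P(n^{-1/2})$. Let $Z$ be $\sqrt n\,v^\top(\hat\theta_{\hat m}-\bar\theta)$, clipped to the range of $\tau v^\top w$. Lemma S1(b) gives
$$n\mathcal E_{\hat m}\ge n|h|^2+(Z-\tau v^\top w)^2-o_P(1).$$
The left side is nonnegative, and the two main terms on the right are uniformly integrable. We may therefore take expectations, which yields
$$\mathbb E_\tau(Z-\tau v^\top w)^2\le A+(C-1)k(\tau)|\Pi w|^2+o(1).$$

Given the minority sample, the law of everything else that the rule sees is free of $\tau$. So the Fisher information for $\tau$ is $I(\tau)=\operatorname{Var}_{P_1^r}(g)\to1$. Let $\pi$ be a smooth density on $[-\tau_0,\tau_0]$ that vanishes at the endpoints. The van Trees inequality (Gill and Levit, 1995) states that
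$$\int\mathbb E_\tau(Z-\tau v^\top w)^2\,\pi(\tau)\,d\tau\ge\frac{(v^\top w)^2}{\int I\pi+\int(\pi')^2/\pi}.$$
Let $n\to\infty$. Then let $\pi$ run through smooth truncations of $\mathcal N(0,\lambda)$, so that its information tends to $1/\lambda$ and its second moment tends to $\lambda$. We obtain
$$A\ge\frac{\lambda}{1+\lambda}(v^\top w)^2-(C-1)|\Pi w|^2\cdot\begin{cases}\lambda&\text{(frozen)},\\1&\text{(trained)}.\end{cases}$$
The suprema over $\lambda>0$ are $\big(|v^\top w|-\sqrt{C-1}\,|\Pi w|\big)_+^2$ and $(v^\top w)^2-(C-1)|\Pi w|^2$, respectively. Maximizing over $w$ completes the proof. ∎

### S2.3 Proof of Corollary 1

For (a), take $w=v/(v^\top S_{\rm all}^{-1}v)^{1/2}\in\mathcal W$.

For (b), the set $\mathcal W$ spans the hyperplane $\nu^\top w=0$. Both $\Lambda(C)$ and $\Lambda^+(C)$ vanish exactly when $(v^\top w)^2\le(C-1)|\Pi w|^2$ throughout this hyperplane. If $\nu^\top v=0$, this fails at $w=v$. Otherwise the hyperplane is given by $v^\top w=-(\Pi\nu)^\top\Pi w/(\nu^\top v)$. The condition then becomes $C-1\ge|\Pi\nu|^2/(\nu^\top v)^2=\kappa-1$. ∎

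### S2.4 Proof of Theorem 2

Each training set has the same ratio $\rho$ as the full sample and, up to $O(1/N)$, the same multiplier $\gamma_m$. Enlarge $\Delta$ to include the deviations of all $K$ training sets. Lemma S1(b) then holds for every fold fit $\hat\theta_m^{(k)}$, with the same $a_m$.

Let $\hat R_k,\xi_k,\zeta_k$ be the versions of $\hat R,\xi_0,\zeta$ on validation fold $k$. VTSS minimizes
$$T(m)=\frac1K\sum_k\big\{\hat R_k(\hat\theta_m^{(k)})-\hat R_k(\theta^*)\big\}.$$
Write $e=\hat\theta_m^{(k)}-\theta^*$. By (S1), the $k$th term is at least $c|e|^2-\zeta_k|e|$. Integrating (S2) shows that it equals
$$|e|^2-2\xi_k^\top e+O\big((\epsilon+\zeta_k+|e|)|e|^2\big).$$

The $\xi_k$ average to $\xi_0$. So for large $n$, Lemma S3 applies on the whole sample space, with $W=I$, $\xi=\xi_0$, $\chi=\Delta+\max_k\zeta_k$ and $\eta=\epsilon+\chi$. Here $b=v$, so $b^\top h=0$.

Equations (S3) and (S4) give the expansion with $Y=\sqrt n\,v^\top\xi_0$. This is a sum of independent centered terms of size $O(n^{-1/2})$, and its variance tends to $v^\top S_{\rm all}v=\Lambda_{\rm all}(1)$. The Lindeberg theorem completes the proof. ∎

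Lemma S3 also gives $\|\mathcal E_{\rm VTSS}\|_q\lesssim s^2$ for each $q$, which we use in Section S2.7.

### S2.5 Proof of Theorem 3

Let $\hat m$ be the MNSS size. Put $\delta=D(\theta^*)$ and $U=|h|+|\delta|+\Delta$, so that $U\lesssim\epsilon+\Delta$. Risks are bounded, so we may assume that $\Delta$ is below any fixed constant.

Since $\nabla D(\theta^*)=\nu+O(\epsilon)$, Lemma S1(b) gives, for all $m$,
$$\big|\hat D(\hat\theta_m)-\delta-\nu^\top h-t_m\nu^\top v\big|\lesssim(\epsilon+|a_m|)|a_m|+\Delta.\tag{S7}$$
Comparing $\hat m$ with $m_0$ shows that $|\hat D(\hat\theta_{\hat m})|\lesssim U$.

We first show that $|a_{\hat m}|$ is uniformly small when $\epsilon+\Delta$ is small. Take any sequence of problems and outcomes with $\epsilon+\Delta\to0$, and any limit point $(\gamma,\theta)$ of $(\gamma_{\hat m},\hat\theta_{\hat m})$. The first-order optimality inequality passes to the limit, so $\theta$ minimizes $\bar L_0+\gamma\bar L_Q$ over $\Theta$. Also $\bar D(\theta)=0$. Assumption 3 forces $\gamma=\bar\gamma$, and hence $a_{\hat m}\to0$.

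After reducing $\epsilon_0$, we can therefore absorb the term $(\epsilon+|a_{\hat m}|)|t_{\hat m}|$ in (S7), using $\nu^\top v\ne0$. This gives $|a_{\hat m}|\lesssim U$.

Put $t^*=-(\delta+\nu^\top h)/(\nu^\top v)$, which is $O(\epsilon)$. Choose $m_1$ with $|t_{m_1}-t^*|\lesssim1/N$. At both $\hat m$ and $m_1$, the right side of (S7) is $O(\epsilon U+\Delta)$. Since $|\hat D(\hat\theta_{\hat m})|\le|\hat D(\hat\theta_{m_1})|$, we get $|t_{\hat m}-t^*|\lesssim\epsilon U+\Delta$.

Because $h\perp v$, we have $|h|^2+(\nu^\top h)^2/(\nu^\top v)^2\le\kappa|h|^2$. Lemma S1(b) now gives
$$\sqrt{\mathcal E_{\rm MNSS}}\le(\sqrt\kappa+B\epsilon)|h|+B(|\delta|+\Delta).\tag{S8}$$
Finally, Lemma S1(c) gives $|h|\le(1+B\epsilon)\sqrt{\mathcal E^\circ}+B\Delta$. ∎

### S2.6 Proof of Proposition 1

We use the original coordinates, with expectations under $\bar P_1$. Assumption 2 gives $J=2H=\mathbb E[\omega zz^\top]$ and $\nabla\bar\phi(\bar\theta)=2\mathbb E[\omega z]=2J\iota$. Hence $v=\iota/|\iota|$, where $|\iota|^2=\mathbb E[\omega]/4$. This shows that $\nu^\top v\ne0$ and gives the formula for $\kappa$.

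At $\bar\theta+(\log\gamma)\iota$, the convex function $\bar L_0+\gamma\bar L_1$ has zero gradient and positive definite Hessian. This point is therefore its unique minimizer, and $\bar D$ equals $\log\gamma$ there. So Assumption 3 holds.

By Cauchy–Schwarz,
$$\nu^\top(\mathbb E[\omega zz^\top])^{-1}\nu=\sup_{u\ne0}\frac{(\mathbb E\,u^\top z)^2}{\mathbb E[\omega(u^\top z)^2]}\le\mathbb E[1/\omega].$$
For the logistic loss, $\mathbb E[1/\omega]=2+\chi^2(\bar P_1\|\bar P_0)$. Jensen's inequality gives $\mathbb E[\omega]=\mathbb E_{\bar P_0}[e^f/(1+e^f)]\le1/2$. ∎

### S2.7 Proof of Theorem 4

Throughout, $S=S_{\rm all}$ and $r_n=\sqrt{\mathcal L/n}$, so that $n^{-1/2}\ll r_n\ll1$.

**Part (a).** Fix $w=Su$ with $u^\top Su=1$, and fix $0<\alpha<\alpha'<1$. Consider the problem $(\bar P_0,P_1^r,\bar Q)$ with $r=\sqrt{2\alpha}\,r_n$. Let $\Omega=\{|\hat\theta_{\hat m}-\bar\theta|>n^{-1/2}\}$. At the reference problem, Markov's inequality gives $\bar{\mathbb P}(\Omega)=O(n/N)=O(e^{-\mathcal L})$.

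Under the alternative, the log-likelihood ratio $\Xi$ of the data has mean $(\alpha+o(1))\mathcal L$ and variance $O(\mathcal L)$. Hence
$$\mathbb P_r(\Omega)\le e^{\alpha'\mathcal L}\,\bar{\mathbb P}(\Omega)+\mathbb P_r(\Xi>\alpha'\mathcal L)\to0 .$$
It follows that $\mathbb E_r\mathcal E_{\hat m}\ge(|w|^2-o(1))r^2$. The expansion (S6) holds for any $r\to0$, so (S3) gives $\mathbb E_r\mathcal E^\circ=(|\Pi w|^2+o(1))r^2$.

Thus (4) forces $A\ge2\alpha(|w|^2-C|\Pi w|^2)$. Let $\alpha\uparrow1$ and maximize over $w$.

**Part (b), inequality (4).** Let $e$ be the error of the MNSS fit. If the test accepts, then $|\nabla\hat R(\hat\theta)|\lesssim r_n$, because $\hat\Sigma$ is bounded. So $|e|\lesssim r_n+\zeta$ by (S1). Together with the moment bound for VTSS, this shows that the risk of the guarded rule, divided by $|h|^2+r_n^2$, is bounded in $L^2$.

On acceptance, $\hat\Sigma=\Sigma_1+o_P(1)$ and $\xi_0=o_P(r_n)$. Since $S=\Sigma_1/16$, equation (S2) gives $e^\top S^{-1}e\le(\beta+o_P(1))r_n^2$. Lemma S1(b) gives $\Pi e=h+o_P(r_n)$. By the definition of $\Lambda^+$,
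$$|e|^2\le C|\Pi e|^2+\Lambda^+(C)\,e^\top S^{-1}e\le C|h|^2+\beta\Lambda^+(C)\,r_n^2+o_P(|h|^2+r_n^2).$$
On rejection, Theorem 2 and (S3) give $\mathcal E_{\rm VTSS}=|h|^2+o_P(|h|^2+r_n^2)$. Uniform integrability, (S1) and (S3) now yield (4).

**Part (b), inequality (3).** On $\mathcal M_{\rm cor}$ we have $\delta=0$. Fix $2<\beta'<\beta''<\beta$ and a small constant $c$. We split the sequence into two cases.

*Case $|h|>cr_n$.* Here $1/n=o(|h|^2)$. By (S8) and Theorem 2,
$$\mathbb E\max(\mathcal E_{\rm MNSS},\mathcal E_{\rm VTSS})\le(\kappa+o(1))|h|^2 .$$

*Case $|h|\le cr_n$.* Consider the following three events.

1. $\Delta\le cr_n$. By the fourth moment bound, this fails with probability $O(e^{-2\mathcal L})$.
2. The sample covariance of the minority gradients is within $c$ of its population value, uniformly in $\theta$. By Hoeffding's inequality on a finite net of $\Theta$, this fails with probability $O(e^{-c'n})$.
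3. $\xi_0^\top S^{-1}\xi_0\le\beta''r_n^2$. For a unit vector $u$, the variable $u^\top S^{-1/2}\xi_0$ is a sum of independent centered terms of size $O(1/n)$, with variance $(1+o(1))/n$. Since $r_n\to0$, Bernstein's inequality on a fine finite net of directions bounds the failure probability by $O(e^{-\beta'\mathcal L/2})$.

When all three hold, (S8) gives $|e|\lesssim cr_n$. Then $\nabla\hat R(\hat\theta)=-2\xi_0+O(cr_n)$ and $\hat\Sigma=\Sigma_1+O(c)+o(1)$. For small $c$ and large $n$, the test therefore accepts.

Since $\mathcal L=o(n)$, the rejection probability is $O(e^{-(1+c'')\mathcal L})$ for some $c''>0$. Hölder's inequality with large $q$ gives
$$\mathbb E[\mathcal E_{\rm VTSS};\ \text{reject}]=o(s^2e^{-\mathcal L})=o(|h|^2+1/N).$$
Equation (S8) controls the risk on acceptance.

In both cases, the square root of the risk is at most $(\sqrt\kappa+o(1))|h|+O(N^{-1/2})$. Lemma S1(c) gives (3). ∎
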